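# THE RELAXATION METHOD WITH A SWITCHED BARRIER: A DOUBLY EXPONENTIAL WORST CASE FOR CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

The relaxation method of Evtushenko and Zhadan [1] is studied in the version where a barrier is switched off while the trajectory moves away from the boundary. The objective is assumed to be convex and continuously differentiable, and to attain its minimum on the non-negative orthant of $\mathbb E^n$. It is proved that every interior trajectory has finite length and converges to a solution, with error $O(1/t)$ in the objective. The constants are doubly exponential in $n$. An example shows that this growth is unavoidable, although without switching the constants for the same example do not depend on $n$. Analogous results are given for Euler's scheme and for descent methods with an angle condition. The proofs develop the convex hull technique of [2, 3]. The method without switching is covered by [4].

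## 1 THE METHOD WITH A SWITCHED BARRIER

We deal with the problem

$$\min_{x\ge0}F(x),\qquad x\in\mathbb E^n,\tag{1.1}$$

where $F$ is convex and continuously differentiable on $\mathbb E^n$, and a solution $x_*$ exists. The set of solutions may be unbounded. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of the moduli of the components. The operations $a_+=\max(a,0)$ and $a_-=\max(-a,0)$ act on vectors componentwise.

Fix $\varepsilon>0$ and put $\xi(z)=\min(1,z/\varepsilon)$. With this barrier function the method of [1] is

$$\dot x^i=-\xi(x^i)F_{x^i}(x),\qquad x(0)=x_0>0.\tag{1.2}$$

The barrier slows down a coordinate even when it is leaving the boundary. For this reason the following modification was proposed in [1, Section 1]:

$$\dot x^i=\begin{cases}-F_{x^i}(x),&\text{if }F_{x^i}(x)\le0,\\ -\xi(x^i)F_{x^i}(x),&\text{if }F_{x^i}(x)>0,\end{cases}\qquad x(0)=x_0>0.\tag{1.3}$$

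No separate convergence theorem for (1.3) is given there. A scaling that depends on the sign of the derivative later became widely used through the work of Coleman and Li [5].

Put $R=\|x_0-x_*\|$ and $\delta(t)=F(x(t))-F(x_*)$, and let $l(t)$ be the length of the trajectory on $[0,t]$. System (1.2) has the well-known Lyapunov function (see [4])

$$V(x)=\sum_{i=1}^n\int_{x_*^i}^{x^i}\frac{z-x_*^i}{\xi(z)}\,dz\ \ge\ \tfrac12\|x-x_*\|^2,\qquad \dot V\le-\delta .$$

If all components of $x_0$ and $x_*$ are at least $\varepsilon/4$, then $V(x_0)\le2R^2$. In that case the solutions of (1.2) satisfy, in every dimension,

$$\|x(t)-x_*\|\le2R,\qquad t\,\delta(t)\le2R^2.\tag{1.4}$$

We ask how much of (1.4) survives the switching. Let $\Lambda_n$ be the supremum of $t\delta(t)/\varepsilon^2$ over all $t$ and all solutions of (1.3), for all problems (1.1) with $R\le\varepsilon$. Theorems 2 and 3 show that $\Lambda_n$ is finite and that, for large $n$,

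$$n/7\ \le\ \log_2\log_2\Lambda_n\ \le\ 11n+1 .$$

The usual proofs of finite length do not apply here. Steepest descent curves of convex functions are self-contracted, i.e., the distance to any later point does not increase. Their length is at most $2^{O(n\log n)}$ times their diameter [2, 3, 6]. Self-contracted curves in other norms are treated in [7]. Weaker conditions are treated in [8], and one of them permits bounded curves of infinite length. Our example shows that the trajectories of (1.3) are very far from self-contracted. Another line of argument uses the Łojasiewicz inequality [9], but for smooth convex functions this inequality can fail even in its general form [10].

The substitution $x=\varepsilon x'$, $F=\varepsilon^2F'$ allows us to **take $\varepsilon=1$ in all proofs**. With any continuously differentiable curve $x(t)>0$ we associate the vector $p(t)$ with components

$$p^i=\dot x^i_+-\frac{\dot x^i_-}{\xi(x^i)}=\dot x^i-\Big(\frac1{\xi(x^i)}-1\Big)\dot x^i_- .\tag{1.5}$$

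System (1.3) is equivalent to $p=-F_x(x)$.

**Lemma 1.** *Every solution of* (1.3) *extends to all $t\ge0$, remains positive, and satisfies $\|\dot x\|^2\le-\dot\delta$ and*

$$\|x(t)-x_*\|^2+2t\delta(t)\le R^2+2\varepsilon\sqrt n\,l(t).\tag{1.6}$$

*As long as $\delta(t)>0$, it also satisfies*

$$\|x(t)-x_*\|^2+t\delta(t)\le R^2+n\varepsilon^2\ln\frac{\delta(0)}{\delta(t)}.\tag{1.7}$$

**Proof.** While $x>0$, we have $-\dot\delta=p^\top\dot x\ge\|\dot x\|^2$, so that $l(t)\le(t\delta(0))^{1/2}$. On a bounded time interval the solution is therefore bounded, and $\dot x^i\ge-\mathrm{const}\cdot x^i$. Hence it remains positive and extends indefinitely.

Since $(1/\xi(x^i)-1)(x^i-x_*^i)\le1$, convexity gives

$$\delta\le-p^\top(x-x_*)\le-\dot x^\top(x-x_*)+\sqrt n\,\|\dot x\|.\tag{1.8}$$

Integrating and using the monotonicity of $\delta$, we get (1.6). If we first substitute $2\sqrt n\|\dot x\|\le\delta-n\dot\delta/\delta$ into (1.8), we get (1.7). $\square$

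Estimate (1.7) does not even show that the trajectory is bounded. To remove the logarithm we must estimate $l(t)$.

## 2 AN INEQUALITY FOR CONVEX HULLS

For a bounded convex set $Q$ we denote by $|Q|$ its volume, and by $\langle f\rangle_Q$ the mean value of $f$ over $Q$. Volumes are taken in the space under consideration; in dimension zero a point has volume one.

**Lemma 2.** *Let $Q\subset\mathbb E^k$ be a bounded convex set with interior points, and let $\pi$ be the orthogonal projection onto an affine subspace of dimension $k-j$, where $1\le j\le k$. Let $\Gamma=\max_i(\psi_i)_+$, where the $\psi_i$ are finitely many concave functions on $Q$, each with oscillation at most $b$. Put $\Gamma^\pi(v)=\sup\{\Gamma(u):u\in Q,\ \pi u=v\}$. Then for $0<\lambda\le1/2$*

$$\langle\Gamma^\pi\rangle_{\pi Q}\le\lambda b+2^k\lambda^{-j}\langle\Gamma\rangle_Q .$$

**Proof.** Denote by $Q_v$ the fibre of $Q$ over $v$, measured by $j$-dimensional volume, and fix $v_0\in\pi Q$. If $u\in Q_v$, the set $(1-\lambda)u+\lambda Q_{v_0}$ lies in the fibre over $(1-\lambda)v+\lambda v_0$. By concavity, $\Gamma\ge\Gamma(u)-\lambda b$ on this set. The integral of $\Gamma$ over that fibre is thus at least $\lambda^j|Q_{v_0}|(\Gamma^\pi(v)-\lambda b)$. Integration with respect to $v$ gives

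$$\int_Q\Gamma\ \ge\ (1-\lambda)^{k-j}\lambda^j\,|Q_{v_0}|\,|\pi Q|\,\big(\langle\Gamma^\pi\rangle_{\pi Q}-\lambda b\big).$$

It remains to note that $\sup_{v_0}|Q_{v_0}|\,|\pi Q|\ge|Q|$. $\square$

The next lemma compares a sum of suprema with a single mean value. The idea is to divide the indices into blocks, in each of which the increments are supported on a set of small, but not too small, volume. Such a set is thin in some directions, and these directions can be discarded.

**Lemma 3.** *Let $Q$ be a bounded convex set of dimension $k\ge0$. Let $S_0=0,S_1,\dots,S_N$ be affine functions with $|S_i-S_{i-1}|\le1$ on $Q$, and let $\beta$ be a convex function on $Q$ with $0\le\beta\le2N$. Put $H_i=\max\{\beta,S_0,\dots,S_i\}$. Then for every $P\ge32$*

$$\sum_{i=1}^N\sup_Q\,(H_i-H_{i-1})\le\frac NP+P^{12^k}\langle H_N-H_0\rangle_Q .\tag{2.1}$$

**Proof.** We use induction on $k$. For $k=0$ the sum telescopes. Let $k\ge1$.

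By John's theorem [11], every convex body in $\mathbb E^k$ contains an ellipsoid whose $k$-fold dilation about its centre contains the body. The assertion is affinely invariant, so we may assume that the closure of $Q$ lies between the balls of radii $1$ and $k$ about the origin. The gradients of the functions $S_i-S_{i-1}$ then have norm at most one. We put $S_i=S_N$ for $i>N$, and

$$\lambda_j=P^{-4\cdot12^{k-j}}\quad(1\le j\le k),\qquad \mu=k^{-2k}\lambda_1\cdots\lambda_k .$$

We form consecutive blocks of indices $a+1,\dots,a+r$, beginning with $a=0$ and continuing while $a<N$. Given $a$, the function $\beta_a=H_a-S_a$ is convex, and $0\le\beta_a<3N$. Let $\bar r$ be the largest integer for which $|\{\beta_a<\bar r\}|\le\mu|Q|$. Then $0\le\bar r<3N$.

If $\bar r=0$, we take $r=1$ and $Q'=\{\beta_a<1\}$. If $\bar r\ge1$, we take $r=\bar r$ and choose a convex set $Q'$ such that

$$\{\beta_a<r\}\subset Q'\subset\{\beta_a<r+1\},\qquad|Q'|=\mu|Q|.$$

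A suitable Minkowski convex combination of the two sets will do; if the smaller set is empty, we replace it by a point of the larger.

In both cases $|Q'|\ge\mu|Q|$, and $\beta_a\le2r$ on $Q'$. The concave functions $\psi_i=S_{a+i}-S_a-\beta_a$, $0\le i\le r$, take values in $[-3r,r]$ on $Q'$ and are non-positive on $Q\setminus Q'$. Put

$$\Gamma=H_{a+r}-H_a=\max_i(\psi_i)_+,\qquad A=\sum_{i=1}^r\sup_Q\,(H_{a+i}-H_{a+i-1}).$$

Since $\Gamma$ vanishes outside $Q'$, the suprema may be taken over $Q'$. We claim that

$$A\le8rP^{-2}+P^{12^k}\langle\Gamma\rangle_Q.\tag{2.2}$$

The total length of the blocks is at most $4N$, and the functions $\Gamma$ add up to $H_N-H_0$. Hence (2.2) implies (2.1).

Put $M_j=P^{2\cdot12^{k-j}}$, so that $M_j\lambda_j\le P^{-2}$. We have

$$M_j\lambda_j^{-j}\le P^{6\cdot12^{k-1}},\qquad(\lambda_1\cdots\lambda_k)^{-1}\le P^{5\cdot12^{k-1}},\qquad(2k^2)^k\le P^{k^2}\le P^{12^{k-1}}.$$

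Multiplying these inequalities, we obtain

$$2^kM_j\lambda_j^{-j}\mu^{-1}\le P^{12^k},\qquad1\le j\le k.\tag{2.3}$$

If $\bar r=0$, then $A=\sup_{Q'}\Gamma$. Lemma 2 for $Q'$ with $j=k$ gives $A\le4\lambda_k+2^k\lambda_k^{-k}\mu^{-1}\langle\Gamma\rangle_Q$, and (2.2) follows from (2.3).

Now let $\bar r\ge1$, and let $\sigma_1\le\dots\le\sigma_k$ be the semi-axes of the John ellipsoid of the closure of $Q'$. Comparison of volumes gives

$$\sigma_1\cdots\sigma_k\le\mu k^k=\prod_j(\lambda_j/k).$$

Thus $\sigma_j\le\lambda_j/k$ for some $j$. Let $\pi$ be the orthogonal projection along the $j$ shortest axes onto the affine subspace through the centre of the ellipsoid. Then $\|u-\pi u\|\le\lambda_j$ on $Q'$.

On the set $\pi Q'$, which has dimension $k-j$, define

$$2\tilde S_i(v)=S_{a+i}(v)-S_a(v)+\lambda_ji,\qquad2\tilde\beta(v)=\inf\{\beta_a(u):u\in Q',\ \pi u=v\}.$$

For $u\in Q'$ and $0\le q\le i\le r$,

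$$0\le2(\tilde S_i-\tilde S_q)(\pi u)-(S_{a+i}-S_{a+q})(u)\le2\lambda_j(i-q).\tag{2.4}$$

In particular, $|\tilde S_i-\tilde S_{i-1}|\le1$. The function $\tilde\beta$ is convex, and $0\le\tilde\beta\le r$. The new data therefore satisfy the hypotheses of the lemma with $r$ in place of $N$. Let $\tilde H_i$ be the corresponding maxima.

We have

$$H_{a+i}-H_{a+i-1}=\Big(\min\big\{S_{a+i}-S_a-\beta_a,\ \min_{0\le q<i}(S_{a+i}-S_{a+q})\big\}\Big)_+,$$

and a similar formula holds for $\tilde H_i-\tilde H_{i-1}$. The left and right inequalities in (2.4) give, respectively,

$$(H_{a+i}-H_{a+i-1})(u)\le2(\tilde H_i-\tilde H_{i-1})(\pi u),\qquad2(\tilde H_r-\tilde H_0)\le\Gamma^\pi+2\lambda_jr,$$

where $\Gamma^\pi$ is formed with the set $Q'$. We apply the induction hypothesis with $P^2$ in place of $P$, and then Lemma 2 with $b=4r$:

$$A\le2rP^{-2}+M_j\big(6\lambda_jr+2^k\lambda_j^{-j}\mu^{-1}\langle\Gamma\rangle_Q\big).$$

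Together with (2.3), this proves (2.2). $\square$

**Theorem 1.** *Let the polygonal line with vertices $w_0,\dots,w_m\in\mathbb E^k$ have length $l$ and diameter $d$. Then for every $P\ge32$*

$$\sum_{s=0}^{m-1}\operatorname{dist}\big(w_s,\operatorname{conv}\{w_{s+1},\dots,w_m\}\big)\le\frac lP+P^{12^k}d.\tag{2.5}$$

**Proof.** Divide the edges into $N\le l/h+m$ pieces of length at most $h$. Number the resulting vertices backwards: $v_0=w_m,\dots,v_N=w_0$. Apply Lemma 3 to the unit ball $Q$, with $\beta=0$ and $S_i(u)=u^\top(v_i-v_0)/h$.

Here $hH_i$ is the support function of $\operatorname{conv}\{v_0,\dots,v_i\}-v_0$, so that $hH_N\le d$. If $w_{s+1}=v_q$ and $w_s=v_i$ are the ends of an edge, the $s$-th term in (2.5) equals $h\sup_Q(H_i-H_q)$. The sum in (2.5) is therefore at most $(l+mh)/P+P^{12^k}d$. We let $h\to0$. $\square$

The last term in (2.1) is a version of the mean width used in [2, 3]. The term $l/P$ in (2.5) cannot be omitted: even in the plane, the Hausdorff distances between successive nested convex bodies can have an infinite sum [10].

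## 3 CONVERGENCE AND ITS RATE

**Theorem 2.** *Let $F$ be convex and continuously differentiable, let problem* (1.1) *have a solution $x_*$, and let $x_0>0$. Then every solution of* (1.3) *converges to a solution of* (1.1). *With $C_n=2^{2^{11n}}$, for all $t\ge0$,*

$$l(t)\le C_n(R+\varepsilon),\qquad t\,\delta(t)\le\tfrac12R^2+C_n\varepsilon(R+\varepsilon).\tag{3.1}$$

**Proof.** Near the boundary the angle between $\dot x$ and $-F_x$ can approach $\pi/2$. We deal with this by lifting the trajectory to $\mathbb E^{2n}$. Put $\zeta(z)=2\sqrt z$ for $z\le1$ and $\zeta(z)=z+1$ for $z\ge1$. This function is concave, and

$$\zeta'=\xi^{-1/2}\ge1,\qquad0\le\zeta(z)-z\le1.$$

Let $y^i=\zeta(x^i)$, $w=(x,y)$ and $b=(\dot x_+,-\dot y_-)$. For $s\ge t$, formula (1.5), the concavity of $\zeta$ and the convexity of $F$ give

$$b(t)^\top(w(s)-w(t))\ge p(t)^\top(x(s)-x(t))\ge F(x(t))-F(x(s))\ge0.\tag{3.2}$$

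If $\delta$ reaches zero, the trajectory stays at rest from then on. It is thus enough to estimate the length on an interval $[0,T]$ with $\delta(T)>0$. On this interval $b\ne0$, and $u=b/\|b\|$ is continuous. Let $l_w$ and $d$ be the length and diameter of the curve $w$ on $[0,T]$.

Apply Theorem 1 to the points $w_s=w(t_s)$ of a partition. By (3.2), the $s$-th term in (2.5) is at least $u(t_{s+1})^\top(w_{s+1}-w_s)$. Since $u^\top\dot w=\|b\|$, refinement of the partition gives

$$A:=\int_0^T\|b\|\,dt\le\frac{l_w}P+P^{144^n}d.\tag{3.3}$$

On the other hand, $\|\dot w\|\le\sqrt2\|\dot y\|_1$ and $\|\dot y\|_1=2\|\dot y_-\|_1+\sum_i\dot y^i$. Hence $l_w\le\sqrt{2n}(2A+d)$. With a view to Section 5, we use only the weaker inequality

$$l_w\le\sqrt{2n}\,(8A+d).\tag{3.4}$$

Taking $P=32n$ in (3.3), we obtain $l_w\le Kd$, where $K=(32n)^{144^n+1}$.

It remains to estimate $d$. Put $\rho=\max_{t\le T}\|x(t)-x_*\|$. Then $d\le4\rho+\sqrt n$, while (1.6) gives $\rho\le R+(2\sqrt n\,l_w)^{1/2}$. Therefore

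$$l_w\le K(4R+\sqrt n)+\tfrac12l_w+16\sqrt nK^2.$$

It follows that

$$\sqrt n\,l(T)\le\sqrt n\,l_w\le34nK^2(R+1)\le C_n(R+1),$$

because $\log_2(34nK^2)\le5n(2\cdot144^n+4)\le2^{11n}$. This and (1.6) give (3.1). The trajectory has finite length, so it converges, and its limit is a solution since $\delta(t)\to0$. $\square$

## 4 A LOWER BOUND

We first construct a curve, and then a function for which this curve is a trajectory. Below, "smooth" means infinitely differentiable. Realizing a curve by an exponential change of scale in the function values is an idea from [12], where Euclidean gradient curves are considered. The smoothing step follows [13].

**Lemma 4.** *Let $x(t)$ and $p(t)$ be smooth vector functions on $[0,T]$. Suppose that, for some $c>0$ and some point $x_*$,*

$$p(t)^\top(x(s)-x(t))\ge c(s-t)\quad(t\le s),\qquad p(t)^\top(x_*-x(t))>0.\tag{4.1}$$

*Let $0<t_0<t_1<T$ and $\rho=\|x(t_1)-x_*\|$. Then there exist $\gamma>0$ and a smooth strongly convex function $F$ such that $-F_x(x(t))$ is a positive multiple of $p(t)$ on $[t_0,t_1]$, and*

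$$F(x_*)=0,\qquad F(x)\ge\gamma\|x-x_*\|^2,\qquad F(x(t_1))=2\gamma\rho^2.\tag{4.2}$$

**Proof.** By (4.1), $p^\top\dot x\ge c$. Put $q=p/(p^\top\dot x)$ and

$$\varphi(t,x)=e^{-\kappa t}\big[1-\kappa q(t)^\top(x-x(t))\big]+\gamma\|x-x(t)\|^2-e^{-\kappa t_1}+2\gamma\rho^2 .$$

With $\tau=s-t$ and $g=q(t)^\top(x(s)-x(t))$ we have

$$\varphi(s,x(s))-\varphi(t,x(s))=e^{-\kappa t}\big[e^{-\kappa\tau}-1+\kappa g\big]-\gamma\|x(s)-x(t)\|^2.$$

There are constants $c_1,c_2>0$ such that $g\ge c_1\tau$ for $\tau\ge0$, and $g\ge\tau-c_2\tau^2$ for $\tau$ of either sign. If $\kappa\tau\ge2/c_1$, the last square bracket is at least $1$. If $\kappa\tau\le2/c_1$, it is at least $(\tfrac12e^{-2/c_1}\kappa^2-c_2\kappa)\tau^2$.

We fix $\kappa$ so large that this coefficient is positive and $\kappa q(t)^\top(x_*-x(t))\ge1$ for all $t$. For small $\gamma$ we then have, with some $c_3>0$,

$$\varphi(s,x(s))-\varphi(t,x(s))\ge c_3(s-t)^2,\qquad\varphi(t,x_*)<0\qquad(s,t\in[0,T]).$$

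For small $\gamma$ we also have $\varphi(s,x(s))>\gamma\|x(s)-x_*\|^2$ when $s\le t_1$. Indeed, $e^{-\kappa s}-e^{-\kappa t_1}\ge\kappa e^{-\kappa t_1}(t_1-s)$, while $\|x(s)-x_*\|^2\le\rho^2+\mathrm{const}\cdot(t_1-s)$.

Put

$$\Phi(x)=\max\Big\{\gamma\|x-x_*\|^2,\ \max_{0\le t\le T}\varphi(t,x)\Big\}.$$

The function $\Phi-\gamma\|x\|^2$ is convex, and $\Phi=\gamma\|x-x_*\|^2$ near $x_*$. At $x=x(s)$, $s\in[t_0,t_1]$, the maximum is attained only at $t=s$, which is a non-degenerate interior maximum. By the implicit function theorem $\Phi$ is smooth near $x(s)$, and $\Phi_x(x(s))=-\kappa e^{-\kappa s}q(s)$.

Take a smooth function $\theta$, $0\le\theta\le1$, which equals one near $x_*$ and near the arc $x([t_0,t_1])$, and has compact support in the open set where $\Phi$ is smooth. Let $\Phi_h$ be the convolution of $\Phi$ with an even non-negative mollifier of radius $h$. Then $\Phi_h\ge\Phi$, the Hessian of $\Phi_h$ is at least $2\gamma I$, and $\Phi_h\to\Phi$ in $C^2$ on the support of $\theta$. For small $h$ the function $F=\Phi_h+\theta(\Phi-\Phi_h)$ has all the required properties. $\square$

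**Definition 1.** *A smooth function $B(t,s)$, $0\le t\le s\le T$, has margin $\alpha>0$ if $B(t,t)=0$, $B_s(t,t)\ge\alpha$, and $B(t,s)>0$ for $s>t$.*

Let $B$ have margin $\alpha$, and let the functions $b_\omega$ satisfy

$$b_\omega(t,s)\ge-\min\{\alpha'(s-t),\,o(1)\},\qquad\alpha'<\alpha,\tag{4.3}$$

where $o(1)\to0$ uniformly as $\omega\to\infty$. Then $B+b_\omega\ge c(s-t)$ for large $\omega$, with some $c>0$. Indeed, $B\ge\frac12(\alpha+\alpha')(s-t)$ in a neighborhood of the diagonal, and outside it $B$ has a positive lower bound.

We next superimpose rotations of increasing frequency on a very slow uniform motion. For integers $k,m\ge1$ put

$$\alpha_j=2^{-2^{k-j}}\ \ (0\le j\le k),\qquad\alpha_{k+j}=3^j/2\ \ (1\le j\le m),\qquad\eta=\alpha_0^{1/2}=2^{-2^{k-1}}.$$

With $e(\vartheta)=(\cos\vartheta,\sin\vartheta)$, define

$$\begin{aligned}
y_0&=\eta t,&u_0&=\dot y_0,\\
y_j&=\omega_j^{-1}e(\omega_jt),&u_j&=\alpha_j\dot y_j-e(\omega_jt),&&1\le j\le k,\\
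y_j&=\alpha_j^{1/2}\omega_j^{-1}e(\omega_jt),&u_j&=\dot y_j,&&k<j\le k+m.
\end{aligned}\tag{4.4}$$

**Lemma 5.** *For any $T$ the frequencies $\omega_j$ can be chosen, all exceeding any given number, so that the function*

$$B(t,s)=\sum_{j=0}^{k+m}u_j(t)^\top(y_j(s)-y_j(t))$$

*has margin $3^m/2$.*

**Proof.** We show by induction that the sum up to the index $j$ has margin $\alpha_j$. For $j=0$ it equals $\alpha_0(s-t)$. With $\vartheta=\omega_j(s-t)$, the $j$-th term is

$$\omega_j^{-1}(\alpha_j\sin\vartheta+1-\cos\vartheta)\quad(1\le j\le k),\qquad\omega_j^{-1}\alpha_j\sin\vartheta\quad(j>k).$$

It is non-negative for $\vartheta\le\pi$. For $j\le k$ it is always at least

$$\omega_j^{-1}\big(1-(1+\alpha_j^2)^{1/2}\big)\ge-\frac{\alpha_j^2}{2\omega_j}=-\frac{\alpha_{j-1}}{2\omega_j}.$$

For $j>k$ it is at least $-3\alpha_{j-1}/\omega_j$. In both cases (4.3) holds with $\alpha'=3\alpha_{j-1}/\pi<\alpha_{j-1}$. Thus for large $\omega_j$ the new sum is positive for $s>t$. Its derivative on the diagonal has increased by $\alpha_j$. $\square$

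The relation $\alpha_{j-1}=\alpha_j^2$ is the source of the double exponential. It requires vectors $u_j$ almost orthogonal to the velocities $\dot y_j$. The switched barrier can imitate such vectors, because a rapidly oscillating coordinate with zero mean velocity has, by (1.5), a negative mean value of $p^i$.

Put $X(y)=(\tfrac12+y,\ \tfrac12-y,\ 2+y)$.

**Lemma 6.** *Let $y(t)$, $u(t)$ be smooth scalar functions on $[0,T]$ with $|y|\le1/8$, $|\dot y|\le1$, $|u|\le2$. For all large $\omega$ there is a smooth curve $x_\omega(t)$ in $\mathbb E^3$ whose vector* (1.5) *is smooth and satisfies*

$$p^1-p^2+p^3=u.\tag{4.5}$$

*The vectors $\dot x_\omega$ and $p$ are bounded by an absolute constant, and $x_\omega\to X(y)$ uniformly as $\omega\to\infty$.*

**Proof.** Fix a smooth $1$-periodic function $\chi\ge0$ with mean value one that vanishes on $[\frac12,1]$. Put

$$\kappa_1=\frac1{\frac12+y}-1,\qquad\kappa_2=\frac1{\frac12-y}-1,\qquad a_1=\frac7{\kappa_1},\qquad a_2=\frac{7+u-3\dot y}{\kappa_2}.$$

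Then $3/5\le\kappa_i\le5/3$ and $1\le a_i\le20$. Starting from the point $X(y(0))$, define

$$\dot x^1=(a_1+\dot y)\chi(\omega t)-a_1\chi(\omega t+\tfrac12),\qquad\dot x^2=(a_2-\dot y)\chi(\omega t)-a_2\chi(\omega t+\tfrac12).$$

Both oscillating factors tend weakly to one. Hence $x^1\to\frac12+y$ and $x^2\to\frac12-y$ uniformly, and these coordinates lie in $[\frac14,\frac34]$ for large $\omega$.

The two factors are never positive simultaneously. Therefore

$$p^i=\dot x^i-(1/x^i-1)\,a_i\,\chi(\omega t+\tfrac12),\qquad i=1,2.$$

These functions are smooth and bounded by an absolute constant. They tend weakly to $\dot y-7$ and $2\dot y-7-u$, respectively.

Finally, put $\dot x^3=u-p^1+p^2$. This tends weakly to $\dot y$, so $x^3\to2+y$ uniformly. For large $\omega$ we have $x^3>1$, whence $p^3=\dot x^3$ and (4.5) holds. $\square$

**Theorem 3.** *For every sufficiently large $n$ and every $\varepsilon>0$ there exist a smooth strongly convex function $F$ on $\mathbb E^n$ with minimum point $x_*$, and a point $x_0$, with the following properties. All components of $x_0$ and $x_*$ are at least $\varepsilon/4$, we have $\|x_0-x_*\|\le\varepsilon$, and the unique solution of* (1.3) *satisfies*

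$$\sup_t\|x(t)-x_*\|>2^{2^{n/7}}\varepsilon,\qquad\sup_t\,t\,\delta(t)>2^{2^{n/7}}\varepsilon^2.\tag{4.6}$$

*For the solution of* (1.2) *with the same data these suprema are at most $2\varepsilon$ and $2\varepsilon^2$.*

**Proof.** Take the functions (4.4) on $[0,T]$, where $T=1/(16\eta^2)$. Choose the frequencies by Lemma 5, so large that $\sum_{j\ge1}\|y_j\|^2\le1/64$.

Apply Lemma 6 to each of the $2k$ scalar components of the pairs $(y_j,u_j)$, $1\le j\le k$, and also to the additional pair $y\equiv0$, $u\equiv1$. This gives $2k+1$ triples of coordinates. For each scalar component $y$ of $y_0,y_{k+1},\dots,y_{k+m}$, take one more coordinate $2+y$. These coordinates exceed one, so their components of $p$ are $\dot y=u$. We obtain a smooth curve $x(t)$ in dimension $6k+2m+4$, with all coordinates at least $1/4$.

Write each triple as $X(y)+r_\omega$. By (4.5), its contribution to $p(t)^\top(x(s)-x(t))$ is $u(t)(y(s)-y(t))$ plus the scalar product of its vector $p(t)$ with $r_\omega(s)-r_\omega(t)$. Hence

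$$p(t)^\top(x(s)-x(t))=B(t,s)+b_\omega(t,s),\qquad|b_\omega|\le\min\{c_0k(s-t),\,o(1)\},$$

where $c_0$ is an absolute constant. We take for $m$ the least positive integer with $3^m/2>c_0k$. By (4.3), the first condition in (4.1) then holds for large $\omega$.

Let $x_*$ be the point whose first $2k$ triples equal $X(0)$, whose additional triple equals $X(1/8)$, and whose other coordinates equal $2$. Since $u_j^\top y_j\le0$ for $j\ge1$,

$$p(t)^\top(x_*-x(t))=\tfrac18-\eta^2t-\sum_{j\ge1}u_j^\top y_j+o(1)\ge\tfrac1{16}+o(1).$$

Also $\|x(0)-x_*\|^2\le6/64$. We fix a large $\omega$, take $t_1=T/2$, and choose $t_0>0$ so small that $x_0=x(t_0)$ satisfies $\|x_0-x_*\|\le1$. The coordinate $2+\eta t$ shows that

$$\rho=\|x(t_1)-x_*\|\ge\eta T/2=2^{2^{k-1}-5}.$$

Given a large $n$, we take $k=\lfloor2n/13\rfloor$. Since $m=O(\log k)$, we have $6k+2m+4\le n$. We add the missing coordinates, equal to $2$ both on the curve and at $x_*$.

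Let $F$ be given by Lemma 4. The right-hand side of (1.3) is locally Lipschitz, and the vector (1.5) is positively homogeneous in $\dot x$. The solution starting at $x_0$ therefore follows our curve, up to a change of time, and reaches $x(t_1)$ at a finite instant $t'$.

By (4.2) and the inequality $\|\dot x\|^2\le-\d\delta$ of Lemma 1, written as $\int\|\dot x\|^2dt\le2\gamma\rho^2$ after the instant $t'$, the solution travels a distance at most $\rho/2$ between $t'$ and $t''=t'+1/(8\gamma)$. Hence $\delta(t'')\ge\gamma\rho^2/4$ and $t''\delta(t'')\ge\rho^2/32$. Since $2/13>1/7$, we get (4.6) for large $n$. The last assertion is (1.4). $\square$

On its way out the trajectory keeps all barrier factors between $1/4$ and $1$. The effect is thus due to the switching, and not to closeness to the boundary.

The example concerns the worst case at very high accuracy. By (1.7), any example satisfying (4.6) must reach a doubly exponential value of $\ln(\delta(0)/\delta(t))$. Together, Theorems 2 and 3 say that the logarithm in (1.7) can be removed, but only at a doubly exponential price.

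## 5 DISCRETE VERSIONS

Denote the right-hand side of (1.3) by $G(x)$, and consider Euler's scheme $x_{s+1}=x_s+\alpha_sG(x_s)$. From now on $\alpha_s$ denotes the step.

**Theorem 4.** *Under the assumptions of Theorem* 2, *let $F_x$ be Lipschitz with constant $L$. Let $0<\alpha_s\le1/L$ and $\alpha_sF_{x^i}(x_s)<\varepsilon$ for all $i$, $s$. Then*

$$\sum_s\|x_{s+1}-x_s\|\le C_n(R+\varepsilon),\qquad\big(F(x_s)-F(x_*)\big)\sum_{r<s}\alpha_r\le\tfrac12R^2+C_n\varepsilon(R+\varepsilon).$$

*In particular, if $\sum\alpha_s=\infty$, then $x_s$ converges to a solution of* (1.1).

**Proof.** The second condition on the steps keeps $x_s$ positive. Define $y_s$ and $w_s$ as in Section 3. Put $v_s=x_{s+1}-x_s$, $\delta_s=F(x_s)-F(x_*)$, and

$$b_s=\big((v_s)_+,\ -\zeta'(x_s)(v_s)_-\big),$$

where the product is componentwise. Then $\|b_s\|^2=-\alpha_sF_x(x_s)^\top v_s\ge\|v_s\|^2$, and the Lipschitz condition gives $\alpha_s(\delta_s-\delta_{s+1})\ge\|b_s\|^2/2$. As in (3.2), for $r>s$,

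$$b_s^\top(w_r-w_s)\ge\alpha_s(\delta_s-\delta_r)\ge\|b_s\|^2/2.$$

The $s$-th term of (2.5) is thus at least $\|b_s\|/2$.

For $0\le z'<z$, concavity gives $\zeta(z)-\zeta(z')\le(z-z')\zeta(z)/z\le2\zeta'(z)(z-z')$. Hence $\|(y_{s+1}-y_s)_-\|\le2\|b_s\|$. Consequently the inequalities (3.3) and (3.4) hold for any initial part of the sequence, with $A$ equal to the sum in (2.5).

The calculation in (1.8) gives $v_s^\top(x_s-x_*)\le-\alpha_s\delta_s+\sqrt n\|v_s\|$. Together with $\|v_s\|^2\le2\alpha_s(\delta_s-\delta_{s+1})$, it yields

$$\|x_{s+1}-x_*\|^2+2\alpha_s\delta_{s+1}\le\|x_s-x_*\|^2+2\sqrt n\|v_s\|.$$

Summation gives the analogue of (1.6), and we finish as in Theorem 2. $\square$

For the function of Theorem 3, Euler polygons converge to the trajectory on bounded time intervals. The inequalities (4.6) therefore remain valid for all sufficiently small constant steps.

The same arguments apply to unconstrained descent methods. Consider a finite or infinite sequence such that

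$$F_x(x_s)\ne0,\qquad F(x_s)-F(x_{s+1})\ge c\,\|F_x(x_s)\|\,\|x_{s+1}-x_s\|,\tag{5.1}$$

where $0<c<1$. This condition holds for Armijo steps along directions whose angle with $-F_x$ is bounded away from $\pi/2$. It therefore covers variable metric methods with Armijo steps and uniformly bounded condition numbers.

Convergence of bounded sequences satisfying (5.1) was proved in [9] for analytic functions, by means of the Łojasiewicz inequality. For general convex functions, the usual convergence proofs for variable metric methods impose a summability condition on the changes of the metric [14]. Without a sufficient decrease condition, even steepest descent with exact line search can fail to converge [15].

**Theorem 5.** *Let $F$ be convex and differentiable on $\mathbb E^n$, and let a sequence satisfying* (5.1) *have diameter $d<\infty$. Then*

$$\sum_s\|x_{s+1}-x_s\|\le(32/c)^{12^n+1}d.$$

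*In particular, an infinite bounded sequence of this kind converges. On the other hand, for all large $n$ there exist a smooth strongly convex $F$ and a non-constant finite sequence which satisfies* (5.1) *with $c=1-2^{-n/3}$ and has length at least $2^{2^{n/5}}d$.*

**Proof.** For $r>s$,

$$F_x(x_s)^\top(x_s-x_r)\ge F(x_s)-F(x_r)\ge c\,\|F_x(x_s)\|\,\|x_{s+1}-x_s\|.$$

If $l$ is the length of a finite part of the sequence, Theorem 1 gives $cl\le l/P+P^{12^n}d$. We take $P=32/c$.

For the example put $m=k=\lfloor(n-1)/4\rfloor$. Combine the functions (4.4) into vectors $y(t),u(t)\in\mathbb E^n$, completed by zeros, and apply Lemma 5 on $[0,4]$. Then Lemma 4 applies to $y$ and $u$ on $[0,3]$, with $x_*=y(4)$, $t_0=1$, $t_1=2$.

We have $\|u-\dot y\|^2\le2k$ and $\|\dot y\|^2\ge3^k/2$. On $[1,2]$ the cosine of the angle between $\dot y$ and $-F_x(y)$ is therefore at least $1-4k\,3^{-k}$. For large $n$ this exceeds $1-2^{-n/3}$.

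The arc $y([1,2])$ has length greater than one, and for large frequencies its diameter is at most $2\eta$. The vertices of a sufficiently fine inscribed polygon satisfy (5.1), and the ratio of its length to its diameter is at least $1/(2\eta)\ge2^{2^{n/5}}$. $\square$

Thus an exponentially small error in the direction of descent already changes the worst-case ratio of length to diameter from at most $2^{O(n\log n)}$ to $2^{2^{\Theta(n)}}$. We have not tried to optimize the constants in the upper exponents. The switching rule of [1] for constraints more general than $x\ge0$ is not treated here.
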